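# Minimax false discovery rates for row-wise thresholding in Gaussian multivariate regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Covariates associated with any of $D$ responses can be selected by applying the Benjamini–Hochberg procedure to $p$ row-wise chi-squared statistics. The theory of Xia et al. (2018) for this approach requires most pairs of rows to be nearly uncorrelated. We determine the cost of removing that requirement when the coefficient estimates are exactly Gaussian, the errors are independent with known variance, and $D$ is fixed. Consider the rules that apply a common threshold to the statistics and keep all Benjamini–Hochberg discoveries at level $\alpha$. As $\alpha\to0$, their smallest worst-case false discovery rate, over all dimensions, signals and row correlations, has order $\alpha\{\log(1/\alpha)\}^{1/2}$ for one response, $\alpha\{\log(1/\alpha)\}^{1/4}$ for two, and $\alpha\log\log(1/\alpha)$ for three or more. A smoothed and randomized version of the procedure attains these rates without knowing the correlations. The lower bounds also apply to the procedure of Xia et al., and they persist under any bound on the correlations that is of larger order than $1/\log p$.

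*Some key words:* Benjamini–Hochberg procedure; Collinearity; Ehrhard inequality; Lower bound; Row-wise multiple testing.

## 1. INTRODUCTION

Genomic studies often measure several phenotypes on each subject and ask which of many markers affect at least one of them. In the regression model

$$Y_{n\times D}=X_{n\times p}B_{p\times D}+\Upsilon_{n\times D},\tag{1}$$

with independent errors of common variance, this amounts to testing whether each row of $B$ is zero. Xia et al. (2018) standardize bias-corrected estimates of the entries, sum their squares within rows, and apply a truncated form of the procedure of Benjamini & Hochberg (1995), following Liu (2013). They prove asymptotic false discovery rate control when the design covariance has bounded eigenvalues and nearly all partial correlations are below $(\log p)^{-2-\gamma}$ for some $\gamma>0$. Genomic covariates can be far more collinear than this. We ask how much of the guarantee survives, and whether the number of responses matters.

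To separate dependence from estimation error, we study the Gaussian model that underlies their analysis. One observes

$$Z\in\mathbb R^{p\times D},\quad\text{with independent columns }Z_{\cdot d}\sim N(M_{\cdot d},R)\quad(d=1,\dots,D),\tag{2}$$

where $R=(r_{ij})$ is a possibly singular correlation matrix, and tests whether each row of $M$ is zero. With Gaussian errors of known variance and $X$ of full column rank, the standardized least squares estimates in (1) follow (2) exactly. The matrix $R$ is then $(X^{T}X)^{-1}$ scaled to have unit diagonal, and every nonsingular $R$ arises in this way.

Under arbitrary dependence the Benjamini–Hochberg procedure has false discovery rate $O(\alpha\log p)$ (Benjamini & Yekutieli, 2001). For $D=1$, Dobriban (2026) showed that it can exceed its level in model (2). Lei (2026) proved a lower bound of order $\alpha\{\log(1/\alpha)\}^{1/2}$, matched it in one-factor models, and conjectured that it is sharp for general $R$. Shang & Guo (2026) gave dimension-free bounds under decaying correlations. Using the linking theorem of Su (2018), Wei (2026, Theorem 3.5) obtained the bound $O\{\alpha\log(1/\alpha)\}$ for every $R$ and $D$. For $D=1$ he showed that this is sharp if the non-null $p$-values may be arbitrary, and he extended Lei's upper bound to a fixed or slowly growing number of factors. None of these bounds distinguishes between different numbers of responses.

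We show that the optimal inflation factor, among threshold rules that keep the level-$\alpha$ discoveries, has order

$$\phi_D(\alpha)=\begin{cases}\{\log(1/\alpha)\}^{1/2},&D=1,\\ \{\log(1/\alpha)\}^{1/4},&D=2,\\ \log\log(1/\alpha),&D\ge3.\end{cases}\tag{3}$$

Thus no fixed number of responses makes the dependence conditions of Xia et al. (2018) dispensable, even at the cost of a constant factor. Three responses reduce the cost to an iterated logarithm, and further responses do not change its order. The upper bound holds for every $p$, $M$ and $R$. It is attained by a randomized rule lying between the Benjamini–Hochberg procedures at two arbitrarily close levels, and it is of smaller order than Wei's bound for every $D$. We do not prove it for the unmodified procedure.

Several ideas are borrowed. Our example follows Lei (2026) in letting the nulls load weakly on a common factor while the signals steer the threshold. His signals have loading one, whereas all our loadings tend to zero. Wei (2026) uses convexity of negative log $p$-values, Gaussian log-concavity and summation by parts over thresholds to control the nulls, and also averages over levels. Conditioning on the residuals from one statistic is used by Fithian & Lei (2022), and randomized levels by Xu & Ramdas (2023). The new steps are a localization of each null to a short range of thresholds, and inequalities that limit how closely the signals can steer the threshold within that range.

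## 2. ROW-WISE THRESHOLD RULES

### 2.1. Notation and definitions

Write $Z_i,M_i\in\mathbb R^D$ for the $i$th rows of $Z$ and $M$, and let $\mathcal H_0=\{i:M_i=0\}$. The Euclidean norm is $|\cdot|$, the standard normal distribution function is $\Phi$, and $t_+=\max(t,0)$. Throughout, $u$ has the uniform law $\sigma$ on the unit sphere of $\mathbb R^D$, $\zeta$ is standard exponential, and $k=\log(1/\alpha)$. Positive constants $c,C,C_1,\dots$ depend only on $D$ and on the smoothing parameter $\delta$ of § 4. We write $a\asymp b$ if $c\le a/b\le C$.

Let $f(s)=-\log\mathrm{pr}(\chi^2_D\ge s)$, and define $\rho(x)\ge0$ by $f\{\rho(x)^2\}=x$. The negative log $p$-value of row $i$ is $L_i=f(|Z_i|^2)$, which is standard exponential for $i\in\mathcal H_0$. Let $N(x)$ count the rows with $L_i\ge x$, let $N_0(x)$ count the nulls among them, and put $\mathrm{FDP}(x)=N_0(x)/\max\{N(x),1\}$.

### 2.2. The minimax false discovery rate

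A threshold rule chooses $\hat x\in[0,\infty]$, possibly with randomization, and rejects the rows with $L_i\ge\hat x$. Its false discovery rate is $\mathrm{FDR}=E\{\mathrm{FDP}(\hat x)\}$. The Benjamini–Hochberg rule uses

$$x_\alpha=\inf\{x\ge0:\alpha e^xN(x)\ge p\}.$$

Since $N$ is left-continuous,

$$\alpha e^xN(x)\le p\quad\text{for all finite }x\le x_\alpha.\tag{4}$$

Define $\bar x_p$ by $e^{-\bar x_p}=2-2\Phi\{(2\log p-2\log\log p)^{1/2}\}$, so that $e^{\bar x_p}\asymp p(\log p)^{-1/2}$. For large $p$, the rule of Xia et al. (2018) uses $x_\alpha$ if $x_\alpha\le\bar x_p$, and otherwise rejects the $p$-values below $2-2\Phi\{(2\log p)^{1/2}\}$. We call it the truncated rule.

Let $\mathcal T_\alpha$ be the class of threshold rules that always reject every row rejected by $x_\alpha$. Without changing its rejections, such a rule can be taken to satisfy $\hat x\le x_\alpha$. Our object is

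$$F_D(\alpha)=\inf_{\mathcal T_\alpha}\ \sup_{p,M,R}\ \mathrm{FDR}.$$

## 3. LOWER BOUND

### 3.1. Construction

Fix $0<\lambda_1<\dots<\lambda_G$ and $-\infty=t_0<t_1<\dots<t_G<\infty$, and let $\lambda(t)=\lambda_g$ on $(t_{g-1},t_g]$. For a large number $a$, put $b=\lambda_G(2/\log p)^{1/2}$ and $b_g=ab/\lambda_g$. Let $w,\varepsilon_1,\dots,\varepsilon_p$ be independent $N(0,I_D)$ vectors, and let $e_1$ be the first coordinate vector. Form $G$ groups of $\lfloor pe^{-a^2/2}\rfloor$ signals each, and set

$$Z_i=\begin{cases}bw+(1-b^2)^{1/2}\varepsilon_i,&i\in\mathcal H_0,\\ b_g\{w-(a+t_g)e_1\}+(1-b_g^2)^{1/2}\varepsilon_i,&i\text{ in group }g.\end{cases}\tag{5}$$

Given $w$, the number of nulls with $|Z_i|\ge\lambda/b$ is approximately its unconditional mean multiplied by

$$\ell(\lambda,w)=e^{-\lambda^2/2}\int e^{\lambda u^{T}w}\,d\sigma(u).$$

For large $|w|$, this factor peaks when $\lambda$ is within a constant of $|w|$. The signals in (5) force the threshold to be reached by radius $\lambda(w_1)/b$. On the sphere $|w|=r$, a linear function of $w_1$ can stay within a constant of $r$ on a fraction of directions of order $1$, $r^{-1/2}$ or $r^{-1}$, according as $D=1$, $D=2$ or $D\ge3$. Integrating these fractions up to $r=(2k)^{1/2}$ gives (3).

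### 3.2. Failure of error rate control

**THEOREM 1.** *For every $D\ge1$ and $0<\alpha<1$ there is a number $\gamma_D(\alpha)>\alpha$, satisfying $\gamma_D(\alpha)\ge c\alpha\phi_D(\alpha)$ when $\alpha\le1/4$, with the following property. If $\xi_p>0$ and $\xi_p\log p\to\infty$, there are models (2) with*

$$|\mathcal H_0|/p\to1,\qquad\max_{i\ne j}|r_{ij}|\le\xi_p,\qquad\lambda_{\min}(R)\to1,$$

*along which the truncated rule and every rule in $\mathcal T_\alpha$ satisfy $\liminf_{p\to\infty}\mathrm{FDR}\ge\gamma_D(\alpha)$.*

The correlation scale in Theorem 1 cannot be lowered. This follows from a second moment calculation, under a condition of the type used by Berman (1964) for Gaussian maxima.

**PROPOSITION 1.** *In model (2), fix $D$, $\alpha$ and $\xi<1$, and let $\xi_p\log p\to0$. Suppose that $|r_{ij}|\le\xi$ for $i\ne j$, and that each row of $R$ has at most $p^{o(1)}$ entries exceeding $\xi_p$ in absolute value. Then the truncated rule satisfies $\limsup_{p\to\infty}\mathrm{FDR}\le\alpha$.*

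*Remark 1.* In model (2), the eigenvalue condition of Xia et al. (2018) can therefore be dropped and their level $(\log p)^{-2-\gamma}$ raised to $o(1/\log p)$. It cannot then be raised to any order larger than $1/\log p$. The largest eigenvalue of $R$ diverges in (5), so Theorem 1 does not contradict their results.

## 4. A RULE THAT ATTAINS THE LOWER BOUND

### 4.1. Smoothed testing algorithm

Fix $0<\delta\le1$, and let $\kappa(t)=\min(1,t_+/\delta)$.

*Step 1.* Compute the smoothed counts $\psi_x=\alpha p^{-1}e^x\sum_{j=1}^p\kappa(L_j-x)$ for $x\ge0$.

*Step 2.* Draw $V$ uniformly from $[1,1+\delta]$, independently of $Z$, and set $\hat x=\inf\{x\ge0:\psi_x\ge V\}$.

*Step 3.* Reject the rows with $L_i\ge\hat x$.

Because $N(x+\delta)\le\sum_j\kappa(L_j-x)\le N(x)$ and $1\le V\le e^\delta$,

$$x_\alpha\le\hat x\le x_{\alpha\exp(-2\delta)}.\tag{6}$$

### 4.2. Error rate under arbitrary dependence

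**THEOREM 2.** *In model (2), for every $p$, $M$, $R$ and $0<\alpha\le1/4$, the smoothed rule satisfies*

$$\mathrm{FDR}\le C\alpha\phi_D(\alpha),$$

*where $C$ depends only on $D$ and $\delta$.*

By (6), the smoothed rule with $\delta=1/10$ and level $\alpha e^{1/5}$ belongs to $\mathcal T_\alpha$. Theorems 1 and 2 therefore give the minimax rate.

**COROLLARY 1.** *For each fixed $D\ge1$, $F_D(\alpha)\asymp\alpha\phi_D(\alpha)$ uniformly in $0<\alpha\le1/5$.*

*Remark 2.* Running the smoothed rule at level $c\alpha/\phi_D(\alpha)$, for a small enough $c$, controls the false discovery rate at $\alpha$ for every $R$. By Theorem 1, no correction of smaller order suffices. The constants have not been optimized and are not intended for numerical use.

*Remark 3.* For $D=1$, Theorem 2 gives the order conjectured by Lei (2026), but for the smoothed rule. The proof uses both the smoothing and the randomization, so it does not settle his conjecture. Nor does it cover the estimation error of lasso-based statistics when $p>n$.

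## APPENDIX

### Technical lemmas

We use three inequalities for a Gaussian vector $g$.

(G1) If $\mathcal K$ is a convex Borel set, then $t\mapsto\mathrm{pr}\{(g,t)\in\mathcal K\}$ is log-concave (Prékopa, 1973).

(G2) Let $\mathcal A_0,\mathcal A_1,\mathcal A$ be Borel sets with $\mathcal A\supset(1-\lambda)\mathcal A_0+\lambda\mathcal A_1$, where $0<\lambda<1$. If they contain $g$ with probabilities $P_0>0$, $P_1>0$ and $P$, then $\Phi^{-1}(P)\ge(1-\lambda)\Phi^{-1}(P_0)+\lambda\Phi^{-1}(P_1)$. This is Ehrhard's inequality (Borell, 2003).

(G3) If $g$ is centred, $g'$ is an independent copy and $\mathrm{pr}(g\in\mathcal A)=1/2$, then $E\{1/\mathrm{pr}(g/2+3^{1/2}g'/2\in\mathcal A\mid g)\}\le4$. This is reverse hypercontractivity with exponents $1/2$ and $-1$ (Borell, 1982).

The chi density is log-concave, so each $L_j$ is convex in $Z$, and $\rho$ is concave with $\rho(0)=0$. The hazard $f'$ is positive and continuous on $(0,\infty)$, tends to $1/2$, and is bounded if $D\ge2$. Hence $s(x)=\rho(x)^2$ satisfies

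$$s'(x)\asymp1,\qquad s(x)\asymp x\qquad(x\ge1).\tag{A1}$$

Put $q_{i,x}=e^xI(L_i\ge x)$. For a null row, the law of $Z_i$ given $L_i\ge x$ is that of $\rho(x+\zeta)u$.

**LEMMA A1.** *For $i,j\in\mathcal H_0$ and $0\le x<y\le x+1$,*

$$|E\{(q_{i,y}-q_{i,x})(q_{j,y}-q_{j,x})\}|\le Cr_{ij}^2\exp(C_1|r_{ij}|y).$$

*Proof.* Write $r=r_{ij}$, and let $r_0\le1/2$ be a small constant. The left side is at most $e^y$, which suffices if $|r|>r_0$. Otherwise put $\theta=r/(1-r^2)$. The density of $(|Z_i|^2,|Z_j|^2)$ relative to the product of its marginals is

$$Q(s,t)=(1-r^2)^{-D/2}e^{-\theta r(s+t)/2}h(\theta^2st),\qquad h(v)=E\cosh(u_1v^{1/2}).$$

The power series shows that $h,h',h''$ lie between $0$ and $\exp(v^{1/2})$. The mixed derivative $\partial_s\partial_tQ$ is obtained by replacing $h$ with

$$\theta^2r^2h/4+\{\theta^2-\theta^3r(s+t)/2\}h'+\theta^4st\,h''.$$

Thus $|\partial_s\partial_tQ|\le Cr^2e^{|r|(s+t)}$. The quantity to be bounded is the expected integral of $\partial_s\partial_tQ$ over

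$$[s(x+\zeta),s(y+\zeta)]\times[s(x+\zeta'),s(y+\zeta')],$$

where $\zeta'$ is an independent copy of $\zeta$. By (A1) it is at most $Cr^2E\exp\{C|r|(y+\zeta+\zeta')\}$ in absolute value. This gives the result when $r_0$ is small. □

In the remaining lemmas and the proof of Theorem 2 we assume that $\alpha$ is below a small constant, as otherwise that theorem is trivial.

**LEMMA A2.** *Let $g\sim N(0,R)$. There are $\beta_1,\dots,\beta_p\ge0$ and a closed convex set $K$ with $\mathrm{pr}(g\in K)\ge1-\alpha$ such that*

$$p^{-2}\sum_{i,j}\cosh(\beta_i\beta_jr_{ij}/4)\le4/\alpha\tag{A2}$$

*and, for every $i$, with $\sup\emptyset=0$,*

$$E\sup\{|t|:g+(t-g_i)R_{\cdot i}\in K\}\le C(1+\beta_i).\tag{A3}$$

*Proof.* For $\beta\in[0,\infty)^p$, define

$$F(g)=p^{-1}\sum_je^{-\beta_j^2/2}\cosh(\beta_jg_j),\qquad K=\{F\le1/\alpha\},\qquad P_i(\beta)=\mathrm{pr}(g+\beta_iR_{\cdot i}\in K).$$

The set $K$ is symmetric and convex, and has probability at least $1-\alpha$ because $EF=1$. On the range of $R$, the function $F$ is analytic and is either unbounded or identically one. Hence $\{F=1/\alpha\}$ is a null set and $P_i$ is continuous in $\beta$.

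If $\beta_i=0$, then $P_i>1/2$. Retaining only the $i$th term of $F$ shows that $P_i\to0$ as $\beta_i\to\infty$, uniformly in the other coordinates. The Poincaré–Miranda theorem on a large cube gives $\beta$ with $P_i(\beta)=1/2$ for all $i$. Fix this $\beta$.

For a sign $\epsilon$, put $U_{j\epsilon}=\exp(\epsilon\beta_jg_j/2-\beta_j^2/8)$ and

$$W_{j\epsilon}=\mathrm{pr}(g/2+3^{1/2}g'/2+3\epsilon\beta_jR_{\cdot j}/4\in K\mid g).$$

Evaluate $FI_K\le1/\alpha$ at $g/2+3^{1/2}g'/2$ and integrate over $g'$. A Gaussian change of measure gives $(2p)^{-1}\sum_{j,\epsilon}U_{j\epsilon}W_{j\epsilon}\le1/\alpha$. By the Cauchy–Schwarz inequality,

$$\Big(\frac1{2p}\sum_{j,\epsilon}U_{j\epsilon}\Big)^2\le\frac1{2p\alpha}\sum_{j,\epsilon}\frac{U_{j\epsilon}}{W_{j\epsilon}}.$$

Weighting by $U_{j\epsilon}$ shifts $g$ by $\epsilon\beta_jR_{\cdot j}/2$. Therefore (G3), applied to $K-\epsilon\beta_jR_{\cdot j}$, gives $E(U_{j\epsilon}/W_{j\epsilon})\le4$. Taking expectations proves (A2).

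Next let $\mathcal I=\{t:g+(t-g_i)R_{\cdot i}\in K\}$, an interval independent of $g_i$. The function $\pi(t)=\mathrm{pr}(t\in\mathcal I)$ is even and, by (G1), log-concave, so it decreases in $|t|$. Thus $\pi(0)\ge E\pi(g_i)\ge0.99$. Since $E\pi(g_i+\beta_i)=1/2$, we have $\pi(t^*)\le0.53$ at $t^*=\beta_i+2$.

The function $\Pi(t)=\mathrm{pr}\{\mathcal I\cap[t,\infty)\ne\emptyset\}$ is also log-concave by (G1). It satisfies $\Pi(0)\ge0.99$ and $\Pi(t^*)\le\pi(t^*)+1-\pi(0)\le0.54$. Hence $\Pi(t)\le0.55^{t/t^*}$ for $t\ge t^*$, and symmetry gives (A3). □

For $i\in\mathcal H_0$, the residual matrix $Z^{(i)}=Z-R_{\cdot i}Z_i^{T}$ is independent of $Z_i$. Conditioning on $Z_i=z$ will mean replacing $Z$ by $Z^{(i)}+R_{\cdot i}z^{T}$.

Let $\mathcal E$ be the event that every column of $Z-M$ lies in $K$. It is convex in $Z$ and has probability at least $1-D\alpha$. Let $\Lambda_i$ be the sum over these columns of the suprema in (A3). Then $\Lambda_i$ is a function of $Z^{(i)}$, and $|Z_i|\le\Lambda_i$ on $\mathcal E$. The next lemma shows that row $i$ needs individual attention only for thresholds between a number $m_i$ and $f(\Lambda_i^2)$.

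**LEMMA A3.** *For each $1\le\tau\le k$ there are integers $m_i=m_i(\tau)\ge1$ such that*

$$E\Lambda_i\le C(km_i/\tau)^{1/2},\qquad EW_\tau^2\le Ce^{\tau/4},\qquad\text{where }W_\tau=\sup_{m=0,1,\dots}\frac1p\sum_{i\in\mathcal H_0:\,m_i>m}q_{i,m}.$$

*Proof.* Let $m_i$ be the least of $1,2,4,\dots$ that is at least $\tau\beta_i^2/\{64(C_1+1)k\}$. The first bound follows from (A3). Put $\mathcal A_l=\{i\in\mathcal H_0:m_i\ge2^l\}$ and

$$Y_l=\sum_{m=1}^{2^l}\Big|p^{-1}\sum_{i\in\mathcal A_l}(q_{i,m}-q_{i,m-1})\Big|.$$

The index set in $W_\tau$ is $\mathcal A_l$, where $2^l$ is the least power of two exceeding $m$. As $q_{i,0}=1$, we get $W_\tau\le1+\sup_lY_l$. With $m_{ij}=\min(m_i,m_j)$, Lemma A1 gives

$$\sum_{l\ge0}EY_l^2\le\frac C{p^2}\sum_{i,j}(m_{ij}r_{ij})^2e^{C_1m_{ij}|r_{ij}|}\le\frac C{p^2}\sum_{i,j}\exp\Big(\frac{\tau}{8k}\cdot\frac{\beta_i\beta_j|r_{ij}|}4\Big).$$

By Jensen's inequality and (A2), this is at most $C(8/\alpha)^{\tau/(8k)}\le Ce^{\tau/4}$. □

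Put $\Psi_x=\max_{0\le y\le x}\psi_y$, so that $\{\hat x>x\}=\{\Psi_x<V\}$. The definition of $\psi_y$ gives

$$\Psi_x\le4\quad\Longrightarrow\quad N(y)\le11pe^{-y}/\alpha\quad(0\le y\le x+\delta).\tag{A4}$$

**LEMMA A4.** *Let $D\ge3$, and fix arbitrary $a_j\in\mathbb R^D$ and $r_j\in\mathbb R$. Let $\Psi_x(z)$ be computed from the rows $a_j+r_jz$, and put $H_x(z)=\mathrm{pr}\{V>\Psi_x(z)\}$. Then*

$$EH_x(t'u)-EH_x(tu)\le C\log(t'/t)\qquad(0<t<t').$$

*Proof.* The function $H=H_x$ is locally Lipschitz. It suffices to prove $tE\{u^{T}\nabla H(tu)\}\le C$ at each $t$ for which $H$ is differentiable at $tu$ for almost every $u$.

Both $H(tu)$ and $\nabla H(tu)$ vanish outside $U=\{u:\Psi_x(tu)\le2\}$, so assume $\sigma(U)>0$. Let $v$ be the mean of $u$ over $U$, and put $d(u)=1-u^{T}v$. This is half the mean squared distance from $u$ to a point of $U$. Since $D\ge3$, a cap of radius $r$ has measure at most $Cr^2$. Therefore $d(u)\ge c\sigma(U)$, and

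$$\int_Ud(u)^{-1}\,d\sigma\le C.\tag{A5}$$

Decompose $u=X(u)+(u-v)/d(u)$, where $X(u)=\{v-(u^{T}v)u\}/d(u)$ is tangent to the sphere. Its spherical divergence is

$$-\frac{(D-1)u^{T}v}{d(u)}+\frac{|v|^2-(u^{T}v)^2}{d(u)^2}\ge-\frac{D-1}{d(u)}.$$

Integration by parts and (A5) give $tE\{X^{T}\nabla H(tu)\}\le C$.

For the other component, put $g_j=2tr_ja_j$. On the unit sphere, $S_j=|a_j+r_jtu|^2$ equals a constant plus $g_j^{T}u$. The derivative of $|a_j+r_jz|^2$ at $z=tu$ in direction $t(v-u)$ is

$$g_j^{T}(v-u)-2r_j^2t^2d(u)\le g_j^{T}(v-u).$$

Only points with $1\le\Psi_x(tu)\le2$ contribute. Approach such a point along this direction, and let $y$ be a limit point of the corresponding maximizers of $\psi$. Then $\psi_y=\Psi_x\ge1$ at $tu$, so $k\le y\le x$. Comparing values of $\psi$ at those maximizers gives

$$t(u-v)^{T}\nabla H(tu)\le\frac{C\alpha e^y}p\sum_jI(y\le L_j\le y+\delta)\{g_j^{T}(v-u)\}_+.\tag{A6}$$

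By Carathéodory's theorem, $v$ is a convex combination of $D+1$ points of $U$. Let $S_j^*$ be the largest value of $S_j$ at these points, and put $L_j^*=f(S_j^*)$. Then $g_j^{T}(v-u)\le S_j^*-S_j$. By (A4), at most $Cpe^{-w}/\alpha$ indices have $L_j^*\ge w$ when $0\le w\le x+\delta$. In particular, $\mathcal J=\{j:L_j^*\ge x+\delta\}$ has at most $Cpe^{-x}/\alpha$ elements.

By (A1), the indices outside $\mathcal J$ contribute to (A6) at most

$$\frac{C\alpha e^y}p\sum_{j\notin\mathcal J}(L_j^*-y)_+\le Ce^y\int_y^{x+\delta}e^{-w}\,dw\le C.$$

After division by $d(u)$, this has a bounded integral over $U$ by (A5).

The set $\mathcal J$ does not depend on $u$. It therefore remains to show, for each $j$ with $g_j\ne0$, that

$$E\{e^{L_j}I(1\le L_j\le x+\delta)\,|g_j^{T}(v-u)|/d(u)\}\le Ce^x.\tag{A7}$$

Choose coordinates with $g_j=|g_j|e_1$ and $v=(v_1,v_2,0,\dots,0)$. The average of $1/d(u)$ over rotations of $(u_2,u_3)$ is

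$$\{(1-u_1v_1)^2-(u_2^2+u_3^2)v_2^2\}^{-1/2}\le\{(1-u_1v_1)^2-(1-u_1^2)(1-v_1^2)\}^{-1/2}=|u_1-v_1|^{-1}.$$

Since $D\ge3$, the variable $u_1$ has a bounded density, so $S_j$ has density at most $C/|g_j|$. The left side of (A7) is thus at most $C\int_1^{x+\delta}e^ws'(w)\,dw\le Ce^x$. □

For $D\le2$ we must also average over the residuals. Fix $i\in\mathcal H_0$, and define

$$h_x(z)=\mathrm{pr}(\mathcal E,\ \hat x>x\mid Z_i=z),\qquad\pi(z)=\mathrm{pr}(\mathcal E\mid Z_i=z).$$

For $0<\eta\le1$, call $z_0$ an $(x',\eta)$-anchor if $\mathrm{pr}(\mathcal E,\ \Psi_{x'}\le4\mid Z_i=z_0)\ge\eta$. Let $J(t)=t\{\log(e/t)\}^{1/2}$. On $[0,1]$ this function is increasing and concave, with $t\le J(t)\le Ct^{1/2}$.

**LEMMA A5.** *If $h_{x'}(z_1)\ge\eta$ and $h_{x'}(z_2)\ge\eta$, then $(z_1+z_2)/2$ is an $(x',\eta)$-anchor. For any $(x',\eta)$-anchor $z_0$, any $z$, $x\le x'$ and $0<\lambda<1$,*

$$h_x(z)-h_x\{(1-\lambda)z+\lambda z_0\}\le C\lambda\{\log(e/\eta)\}^{1/2}J\{h_x(z)\}+C\pi(z)(\lambda+e^{x-x'}).\tag{A8}$$

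*Proof.* At the midpoint of two matrices, each $L_j$ is at most the larger of its two values. Hence $\Psi_{x'}$ is at most the sum of its two values. The first claim follows from $V\le2$, convexity of $\mathcal E$, and (G2) applied to $Z^{(i)}$.

Now let $Z^0$ satisfy $\Psi_{x'}\le4$, and let $Z^\lambda=(1-\lambda)Z+\lambda Z^0$. Convexity of $L_j$ gives

$$\kappa(L_j^\lambda-y)\le\kappa(L_j-y)+\min\{1,\lambda(L_j^0-y)_+/\delta\}.$$

For $y\le x$, the last terms sum to at most $(\lambda/\delta)\int_y^{x'}N^0(w)\,dw+N^0(x')$. By (A4), $\Psi_x(Z^\lambda)\le\Psi_x(Z)+\epsilon$, where $\epsilon=C(\lambda+e^{x-x'})$.

Let $P(v)=\mathrm{pr}(\mathcal E,\ \Psi_x<v\mid Z_i=z)$, and define $P_\lambda(v)$ likewise at $(1-\lambda)z+\lambda z_0$. Put $P=P(v-\epsilon)$ and $b=\{2\log(1/\eta)\}^{1/2}$, so that $\Phi^{-1}(\eta)\ge-b$. By (G2),

$$P_\lambda(v)\ge\Phi\{(1-\lambda)\Phi^{-1}(P)-\lambda b\}\ge P-C\lambda(1+b)J(P).$$

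For $P\le1/2$, the last step uses $\Phi'\{\Phi^{-1}(P)\}\le CJ(P)$. For $P>1/2$, it uses concavity of $\Phi$ on $[0,\infty)$ and boundedness of $\Phi'$.

Finally set $v=V$ and take expectations. We have $EP(V)=h_x(z)$ and $0\le E\{P(V)-P(V-\epsilon)\}\le\epsilon\pi(z)/\delta$. Jensen's inequality for $J$ completes the proof. □

### Proof of Theorem 1

Use (5), with $a$ fixed at first. All off-diagonal correlations are $O(1/\log p)$, and $\lambda_{\min}(R)\to1$. Put $x(\lambda)=f(\lambda^2/b^2)$, so that $x(\lambda_G)\sim(\log p)/4$.

For fixed $\beta>0$ and $v$, consider the density of $N\{\beta bv,(1-\beta^2b^2)I_D\}$ relative to $N(0,I_D)$. As a function of $y=bz$, it converges uniformly to $\exp(\beta v^{T}y-\beta^2|y|^2/2)$, which is bounded and uniformly continuous. A standard normal vector conditioned on $|z|\ge\lambda/b$ overshoots that radius by at most $\rho(\zeta)$ in distribution, by concavity of $\rho$. The ratio of the two probabilities of $\{|z|\ge\lambda/b\}$ therefore tends to $\ell(\beta\lambda,v)$, uniformly in $\lambda$.

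Given $w$, the rows are independent and identically distributed within each group. Their empirical distribution functions have uniform error $O_{\mathrm p}(p^{-1/2})$, while $e^{x(\lambda_G)}=p^{1/4+o(1)}$. Hence, in conditional probability and uniformly in $0\le\lambda\le\lambda_G$, the counts at $x(\lambda)$ multiplied by $e^{x(\lambda)}/p$ converge to

$$n_0(\lambda)=(1-Ge^{-a^2/2})\ell(\lambda,w),\qquad n_g(\lambda)=e^{-a^2/2}\ell\{a\lambda/\lambda_g,\ w-(a+t_g)e_1\}$$

for the nulls and for group $g$, respectively.

Integration over a spherical cap gives

$$c(1+\lambda|v|)^{-(D-1)/2}\le\ell(\lambda,v)\exp\{(\lambda-|v|)^2/2-|v|^2/2\}\le1.\tag{A9}$$

Thus, for fixed $w$ and uniformly in $\lambda\le\lambda_G$, as $a\to\infty$,

$$\log n_g(\lambda)=a(t_g-w_1)-\{a(\lambda/\lambda_g-1)+O(1)\}^2/2+O(\log a).$$

Suppose that $t_{g-1}<w_1<t_g$, and fix $\epsilon>0$. Then $n_g(\lambda_g)\to\infty$, whereas $n_1+\dots+n_G\to0$ uniformly on $[0,\lambda_g-\epsilon]$. For large $a$, it follows that $x_\alpha\le x(\lambda_g)$ with conditional probability tending to one as $p\to\infty$. In that event the truncated rule uses $x_\alpha$.

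Consider any threshold $x(\lambda)\le x_\alpha$. If $\lambda\le\lambda_g-\epsilon$, its false discovery proportion tends uniformly to one as $p\to\infty$ and then $a\to\infty$. Otherwise $\lambda$ is within $\epsilon$ of $\lambda_g$, and (4) bounds the proportion below by $\alpha n_0(\lambda)+o_{\mathrm p}(1)$. Letting $\epsilon\to0$ and using Fatou's lemma, we obtain

$$\liminf_{a\to\infty}\liminf_{p\to\infty}\inf\mathrm{FDR}\ge\gamma:=E\big(\min[1,\alpha\ell\{\lambda(w_1),w\}]\,I(w_1\le t_G)\big),$$

where the infimum is over $\mathcal T_\alpha$ and the truncated rule. Letting $a=a_p\to\infty$ sufficiently slowly gives models with all the stated properties. It remains to choose the step function.

To obtain $\gamma>\alpha$, take $G=2$ and $\lambda_2=1$, with $t_1>0$ so large that $\ell(1,w)>1$ for $|w|>t_1$. As $\lambda_1\to0$ and $t_2\to\infty$, the value of $\gamma$ tends to

$$\alpha\,\mathrm{pr}(w_1\le t_1)+E[\min\{1,\alpha\ell(1,w)\}I(w_1>t_1)]>\alpha.$$

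This also gives the claimed order when $\alpha$ is bounded away from zero.

For small $\alpha$, let $\theta=1$ if $D\le2$ and $\theta=2$ otherwise. Take $t_G=(2k)^{1/2}$ and $|\lambda(t)-\theta t|\le1/2$ on $[0,t_G]$. Suppose that $w=ru$, with $2\le r\le t_G$ and $|\theta u_1-1|\le1/(2r)$. Then $|\lambda(w_1)-r|\le1$, and (A9) gives

$$cr^{1-D}e^{r^2/2}\le\ell\{\lambda(w_1),w\}\le1/\alpha.$$

In polar coordinates,

$$\gamma\ge c\alpha\int_2^{(2k)^{1/2}}\sigma\{|\theta u_1-1|\le1/(2r)\}\,dr.$$

The integrand equals $1/2$ for $D=1$, is at least $cr^{-1/2}$ for $D=2$, and is at least $c/r$ for $D\ge3$. □

### Proof of Proposition 1

Put $Y(x)=p^{-1}\sum_{i\in\mathcal H_0}q_{i,x}$, and fix $0<\epsilon\le1$. Hypercontractivity (Nelson, 1973) gives $\mathrm{pr}(L_i\ge x,L_j\ge x)\le e^{-2x/(1+\xi)}$ for distinct nulls. Use this for the pairs with $|r_{ij}|>\xi_p$ and Lemma A1 for the others. For $\epsilon\le x\le\bar x_p$,

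$$E\{Y(x)-Y(x-\epsilon)\}^2\le e^x/p+p^{-(1-\xi)/(1+\xi)+o(1)}+C\xi_p^2.$$

The square roots of these bounds sum to $o(1)$ over the multiples of $\epsilon$ up to $\bar x_p$. Since $Y(0)\le1$, we get $E\sup_{x\le\bar x_p}Y(x)\le e^\epsilon+o(1)$.

If $x_\alpha\le\bar x_p$, the false discovery proportion is at most $\alpha Y(x_\alpha)$. The fallback threshold rejects a null with probability $o(1)$. Letting $\epsilon\to0$ finishes the proof. □

### Proof of Theorem 2

*Step 1: reduction to single rows.* We always have $\hat x\ge k$. When $\hat x$ is finite, let $\hat m$ be the integer with $\hat m<\hat x\le\hat m+1$. Since $N(\hat x)\ge pe^{-\hat x}/\alpha$, for every $1\le\tau\le k$,

$$\mathrm{FDP}(\hat x)\le e\alpha W_\tau+\frac{e\alpha}p\sum_{i\in\mathcal H_0}\ \sum_{m\ge m_i(\tau)}q_{i,m}I(\hat m=m).\tag{A10}$$

For any function $A(x,y)$ with values in $[0,1]$, summation by parts gives

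$$\sum_{m=m'}^{m''}\{A(m,m+\zeta)-A(m+1,m+\zeta)\}\le1+\sum_{m=m'+1}^{m''}\Delta_m,\tag{A11}$$

where $\Delta_m=A(m,m+\zeta)-A(m,m-1+\zeta)$.

*Step 2: three or more responses.* Take $\tau=1$, fix a null $i$, and condition on $Z^{(i)}$. On $\mathcal E$, only integers $m\le C\Lambda_i^2$ contribute to (A10). Apply Lemma A4 with $a_j=Z_j^{(i)}$ and $r_j=r_{ji}$, and put $A(x,y)=EH_x\{\rho(y)u\}$.

The conditional mean of $q_{i,m}I(\hat m=m)$ is the mean over $\zeta$ of the $m$th term on the left of (A11). Lemma A4 and concavity of $\rho$ give $\Delta_m\le C\log\{m/(m-1)\}$. The inner sum in (A10), restricted to $\mathcal E$, therefore has expectation at most

$$1+CE\log(1+C\Lambda_im_i^{-1/2})\le C\log k,$$

by Jensen's inequality and Lemma A3. As $EW_1\le C$ and $\mathrm{pr}(\mathcal E^c)\le D\alpha$, the theorem follows for $D\ge3$.

*Step 3: stages for one or two responses.* Choose an integer $\bar m$ with $\mathrm{pr}(\bar m<\hat x<\infty)\le\alpha$. Let $\tau$ range over those of $k,k/2,k/4,\dots$ that are at least one. Define $m^*_\tau$ as the largest integer $m\le\bar m$ with

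$$\mathrm{pr}(\mathcal E,\ \hat x>m)\ge2e^{-\tau}.$$

The value $m=0$ qualifies. For the smallest $\tau$, put $m^*_{\tau/2}=-1$.

The events $\mathcal E_\tau=\mathcal E\cap\{m^*_{\tau/2}<\hat m\le m^*_\tau\}$ have probability at most $3e^{-\tau/2}$. They cover $\{\hat x<\infty\}$ up to probability $(D+2)\alpha$. On $\mathcal E_\tau$, use (A10) with that value of $\tau$. Lemma A3 gives $E\{W_\tau I(\mathcal E_\tau)\}\le Ce^{-\tau/8}$, and these bounds have a bounded sum.

Put $\omega=1+\log(k/\tau)$. Since $\sum_\tau\tau^{1/(2D)}\omega\le Ck^{1/(2D)}$, it suffices to show for each null $i$ and each $\tau$ that

$$T=\sum_{m=m_i(\tau)}^{m^*_\tau}E\{q_{i,m}I(\mathcal E,\ \hat m=m)\}\le C\tau^{1/(2D)}\omega.\tag{A12}$$

Fix $i$ and $\tau$. Write $m^*=m^*_\tau$ and $m_0=\max(m_i,\lceil k\rceil+1)$, and now let $A(x,y)=Eh_x\{\rho(y)u\}$. At most two terms of $T$ with $m<m_0$ are nonzero, and each is at most one. By (A11),

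$$T\le3+E\sum_{m_0<m\le m^*}(\Delta_m)_+.$$

We bound this sum for each fixed $\zeta$.

Since $\int_0^\infty e^{-y}A(m^*,y)\,dy\ge2e^{-\tau}$, the integral over $[0,\tau]$ is at least $e^{-\tau}$. Hence $A(m^*,y_*)\ge e^{-2(\tau-y_*)}$ for some $y_*\le\tau$. There is consequently an $(m^*,\eta)$-anchor $z_*$ with

$$|z_*|=\rho(y_*),\qquad\log(e/\eta)\le2\nu,\qquad\nu=1+\tau-y_*\in[1,2\tau].$$

Put $\pi_m=\min[1,\{km_i/(\tau m)\}^{1/2}]$. For $|z|\ge\rho(m)$, Lemma A3 gives $h_x(z)\le\pi(z)\le\mathrm{pr}(\Lambda_i\ge|z|)\le C\pi_m$. Moreover,

$$\sum_{m>m_0}\frac{\pi_m^{1/4}}m\le C\omega,\qquad\sum_{m>m_0}\frac{\pi_m^{1/4}}{m-y_*}\le C\{\omega+\log(2\tau/\nu)\}.\tag{A13}$$

For the first bound, split the sum at $km_i/\tau$. For the second, split it at $2\tau$ and use $m-y_*\ge\nu$.

Finally, suppose that $y_0<y<y'$, $|z_0|=\rho(y_0)$ and $|z|=\rho(y')$. There is a unique $\lambda\in(0,1)$ with $|(1-\lambda)z+\lambda z_0|=\rho(y)$. Concavity of $\rho$ gives

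$$\lambda\le(y'-y)/(y'-y_0).\tag{A14}$$

*Step 4: one response.* Move each of $\pm\rho(m+\zeta)$ towards $z_*$ until it reaches $\pm\rho(m-1+\zeta)$. By (A8) and (A14),

$$\Delta_m\le C\nu^{1/2}\pi_m^{1/2}/(m-y_*)+Ce^{m-m^*}.$$

Now (A13) and $\nu^{1/2}\log(2\tau/\nu)\le C\tau^{1/2}$ prove (A12).

*Step 5: two responses.* Here $\rho(y)^2=2y$. Let $z=\rho(y')u$, and move $z$ towards an $(x',\eta)$-anchor $z_0$ as in (A14). Use polar coordinates about $z_0$, with angle $\vartheta$ measured from the direction of $z_0$. The circle of radius $\rho(y)$ about the origin lies at distance

$$r=q-|z_0|\cos\vartheta,\qquad q=(2y-2y_0\sin^2\vartheta)^{1/2},$$

and its uniform law has density $r/q$ with respect to $d\vartheta/(2\pi)$. Let primes denote the same quantities for $y'$. Then $\lambda=(q'-q)/r'$, and so

$$E\lambda=\int_0^{2\pi}\frac{q'-q}{q'}\frac{d\vartheta}{2\pi}\le\int_0^{2\pi}\frac{2(y'-y)}{q'^2}\frac{d\vartheta}{2\pi}=\frac{y'-y}{\{y'(y'-y_0)\}^{1/2}}.\tag{A15}$$

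Also $r/q\ge(1-\lambda)r'/q'$, so $A(x,y)\ge E[(1-\lambda)h_x\{(1-\lambda)z+\lambda z_0\}]$. For $x\le x'$, (A8) now gives

$$A(x,y')-A(x,y)\le C\{\log(e/\eta)\}^{1/2}E[\lambda J\{h_x(z)\}]+CE\{\pi(z)(\lambda+e^{x-x'})\}.\tag{A16}$$

Taking $z_0=z_*$, and using (A15) with $y'-y_*\ge\nu$, we obtain

$$A(x,y')-A(x,y)\le C\{(y'-y)y'^{-1/2}+e^{x-m^*}\}\qquad(k+1\le y<y',\ x\le m^*).\tag{A17}$$

Put $n_m=\lceil\log m\rceil$ and $\epsilon_m=(\pi_m/\tau)^{1/4}$. Since $\pi_m\ge m^{-1/2}$ and $\tau\le m$, we have $\epsilon_m\ge m^{-3/8}$. Every index $m>m_0$ exceeds $k$, and so may be assumed large. With $z=\rho(m+\zeta)u$, assign each $m_0<m\le m^*$ to the first applicable case below.

(i) Suppose that $m+2n_m>m^*$. If $m'$ is the least such index, there are at most $2n_{m'}$ of them. By (A17), their values of $(\Delta_m)_+$ sum to at most $C$.

(ii) Suppose that $EJ\{h_m(z)\}\le2\epsilon_m$. Then (A14) and (A16), with anchor $z_*$, give

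$$\Delta_m\le C(\nu^{1/2}\tau^{-1/4}+1)\pi_m^{1/4}/(m-y_*)+Ce^{m-m^*}.$$

By (A13), these bounds sum to at most $C\tau^{1/4}\omega$.

(iii) Suppose that $EJ\{h_{m+n_m}(z)\}>\epsilon_m$. Put $\sigma_\eta=\sigma\{h_{m+n_m}(z)\ge\eta\}$. The expectation equals $\int_0^1J'(\eta)\sigma_\eta\,d\eta$, where $J'(\eta)\le\{\log(e/\eta)\}^{1/2}$. As $\int_0^1\log(e/\eta)\,d\eta=2$, some $\eta$ satisfies

$$\sigma_\eta\ge\epsilon_m\{\log(e/\eta)\}^{1/2}/2.$$

The corresponding level set contains two points at angular distance at least $\sigma_\eta$. By Lemma A5, their midpoint is an $(m+n_m,\eta)$-anchor. With $y'=m+\zeta$, it satisfies $y'-y_0\ge cy'\sigma_\eta^2>1$, so it lies inside the circle for $y=y'-1$. Equations (A15) and (A16) give $E\lambda\le C/(m\sigma_\eta)$ and

$$\Delta_m\le C\pi_m^{1/2}/(m\epsilon_m)=C\tau^{1/4}\pi_m^{1/4}/m.$$

These bounds also sum to at most $C\tau^{1/4}\omega$.

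(iv) In the remaining case, write $n=n_m$ and $A_l=A(l,l+\zeta)$. Concavity and subadditivity of $J$ give

$$J\{A_m-A(m+n,m+\zeta)\}\ge EJ\{h_m(z)\}-EJ\{h_{m+n}(z)\}\ge m^{-3/8}.$$

Hence $A_m-A(m+n,m+\zeta)\ge2m^{-2/5}$. Since $m+2n\le m^*$, (A17) gives both $A_{m+n}-A(m+n,m+\zeta)\le m^{-2/5}$ and $\Delta_m\le m^{-2/5}/(2n)$. Therefore

$$(\Delta_m)_+\le\frac{A_m-A_{m+n}}{2n}\le\frac1{2n_m}\sum_{l=m+1}^{m+n_m}(A_{l-1}-A_l)_+.$$

Fix $l$, and let $m'$ be the least index with $m'<l\le m'+n_{m'}$. At most $n_{m'}$ indices have this property, and each has $n_m\ge n_{m'}$, so their weights $1/n_m$ sum to at most one. Also $0\le A_l\le1$, and $A_l-A_{l-1}\le\Delta_l$ because $A$ decreases in its first argument. The total contribution of case (iv) is thus at most

$$\frac12\sum_{m_0<l\le m^*}(A_{l-1}-A_l)_+\le\frac12+\frac12\sum_{m_0<l\le m^*}(\Delta_l)_+.$$

Adding the four cases and moving the last sum to the left gives $\sum(\Delta_m)_+\le C\tau^{1/4}\omega$. This proves (A12) and the theorem. □
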